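# Optimal upper bounds for ℓ₁ sectional thresholds: all supports, quadratic tails, and a narrow window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic proved that, beyond an explicit sparsity level, ℓ₁-minimization with $m=\alpha n$ Gaussian measurements fails on a fixed support with probability $1-e^{-cn}$. We show that a much stronger form of failure begins at the true sectional threshold. With probability $1-e^{-cn^2}$, recovery fails on *every* support at once, and it still fails after $cn$ further measurements chosen with full knowledge of the matrix and the support. Both the range of sparsities and the speed $n^2$ are optimal. The transition has width $O(\sqrt{n/\log n})$, so it is sharper than the weak transition. We also locate the threshold to second order as $m/n\to0$ and as $m/n\to1$, including sublinear regimes. The two constants are the Sherrington–Kirkpatrick ground state energy and $\frac12\int_0^1(1-q^2)^{-1/4}dq$.

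**Index Terms:** ℓ₁-optimization; sectional threshold; large deviations; superconcentration.

## 1 Introduction

Let $A$ be an $m\times n$ matrix, $m<n$, with independent standard normal entries. Given $y=Ax$ with $x$ sparse, one tries to recover $x$ by solving
$$\min\|z\|_1\quad\text{subject to}\quad Az=y.\tag{1}$$
In the linear regime, $m=\alpha n$ and the sparsity is $k=\beta n$. Candès and Tao [4] and Donoho [5] showed that (1) succeeds when $\beta$ is small enough in terms of $\alpha$. The *weak* threshold concerns a fixed support with fixed signs, the *sectional* threshold a fixed support with all signs, and the *strong* threshold all supports and signs. The weak threshold has a closed form [5, 2].

Call $S\subset[n]$ *recoverable* if every $x$ supported on $S$ is the unique solution of (1). Put
$$K=\max\{k:[k]\text{ is recoverable}\},\qquad \kappa=\mathbb EK .$$
We will see that $K$ concentrates, so $\kappa/n$ is the true sectional threshold. Lower bounds on it appear in [5, 2, 3]. The upper bound of [1] involves the Sherrington–Kirkpatrick (SK) constant
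$$\xi_{SK}=\lim_{k\to\infty}\frac{\mathbb E\max_{b\in\{\pm1\}^k}b^TGb}{\sqrt2\,k^{3/2}}\approx0.7632,$$
where $G$ is a $k\times k$ standard Gaussian matrix. That bound is our benchmark.

**Theorem 1** (Sectional threshold, upper bound of Stojnic [1]). *Given $\beta$, let $\alpha_*$ solve*
$$(1-\beta)\sqrt{\tfrac2\pi}\,e^{-t^2/2}=t\Big[\alpha_*-\beta+\beta\Big(1+\xi_{SK}\sqrt{\tfrac{\beta}{1-\alpha_*}}\Big)^2\Big],\qquad t=\sqrt2\,\mathrm{erfinv}\tfrac{1-\alpha_*}{1-\beta}.$$
*If $\alpha<\alpha_*$ and $S$ is a fixed set of size $\beta n$, then with probability $1-e^{-cn}$ some $x$ supported on $S$ does not solve (1).*

Our main result, Theorem 2, strengthens this in four ways.

- It applies to all $k\ge\kappa+\varepsilon n$.
- The exceptional probability is $e^{-cn^2}$.
- The support may depend on $A$.
- Any $cn$ rows may be appended to $A$.

It also gives $\mathbb E|K-\kappa|=O(\sqrt{n/\log n})$. The weak transition behaves differently. Its window is Gaussian of order $\sqrt n$ [6], and one extra row, the sign vector of $x$, repairs weak failure. Theorem 3 evaluates the threshold at both ends of the range of $\alpha$, and shows that Theorem 1 is sharp at neither end.

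The optimization problem underlying $K$ is a zero-temperature spherical perceptron with two potentials. Variational formulas for spherical perceptron free energies were recently proved in [7, 8]. Formulas of that kind bear on the first-order value of $\kappa/n$ at fixed $\alpha$. That value does not decide the questions answered by Theorem 2, and we do not use it.

The closest precedents come from spin glasses. Huang and Sellke [9] obtained lower deviations of speed $n^2$ for spherical models without external field. Their proof uses many orthogonal near-optimizers, supplied by the Parisi theory, and a concentration idea of Subag [10]. We use the same principle, but obtain the near-optimizers from symmetry alone. Variance bounds better than Poincaré's are due to Chatterjee [11] for the SK free energy and to Chen and Sen [12] for spherical ground states.

Section 2 develops the upper-bounding mechanism and proves Theorem 2. Section 3 computes explicit values, and Section 4 discusses what remains open.

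We write $|v|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$, $\|M\|_{S_4}$ for the operator, Hilbert–Schmidt and Schatten-4 norms.

## 2 Upper-bounding the sectional threshold

In this section $\delta n\le m\le(1-\delta)n$ and $n$ is large. The constants $c,C>0$ depend only on $\delta$ and may change from line to line.

### 2.1 Deterministic part

Let
$$f_k(w)=\sum_{i\le k}|w_i|-\sum_{i>k}|w_i| .$$
This function is $\sqrt n$-Lipschitz in $w$ and nondecreasing in $k$. By the null-space characterization [16, Theorem 4.4], $[k]$ is recoverable if and only if $f_k<0$ on $\ker A\setminus\{0\}$. If $w\in\ker A$ and $f_k(w)>0$, then the restriction $x$ of $w$ to $[k]$ does not solve (1), because $x-w$ has smaller norm.

We next describe the symmetry. Given $p$, let $\Gamma$ be the group of pairs $(U,O)$ of signed permutation matrices of sizes $n$ and $p$, where $U$ preserves the coordinate block $[k]$. The index set $[n]\sqcup[p]$ then consists of three blocks. Put
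$$D=\min(k,n-k,p).$$

An orthogonal representation of $\Gamma$ splits into joint eigenspaces of the diagonal elements. These are labelled by sets $I\subset[n]\sqcup[p]$, a diagonal element acting by the product of its signs over $I$. Call the representation *spread* if no label that occurs is empty or a union of blocks. The next lemma is the multiplicity trick of Sarnak and Xue [13].

**Lemma 1.** *If a Hilbert–Schmidt operator $L$ intertwines two orthogonal representations of $\Gamma$ and its domain is spread, then $\|L\|^2\le\|L\|_F^2/D$.*

*Proof.* Assume $L\ne0$. The top eigenspace of $L^*L$ is invariant, so it contains a nonzero vector with some label $I$. This label meets some block in a nonempty proper subset. Permuting that block produces at least $D$ distinct labels, and hence $D$ orthogonal vectors in the eigenspace. ∎

### 2.2 Probabilistic part

We use four standard facts.

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ and one-sided tails at most $e^{-t^2/2L^2}$. Let $F$ be vector-valued and locally Lipschitz, with square-integrable gradient and Hermite components $F_\ell$. Then $\mathbb E\|\nabla F\|_F^2=\sum_\ell\ell\,\mathbb E|F_\ell|^2$, which gives the Poincaré inequality. If $G,G'$ have correlation $\rho\in[0,1)$, then $\mathbb E[F_\ell(G')\mid G]=\rho^\ell F_\ell(G)$. Hence
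$$\frac{\mathbb E|F(G)-F(G')|^2}{2(1-\rho)}\ \uparrow\ \mathbb E\|\nabla F\|_F^2\qquad(\rho\uparrow1).\tag{2}$$

**(F2)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. Its expected norm is at most $\sqrt p+\sqrt q$ [17].

**(F3)** With probability $1-e^{-cn}$, a uniform subspace of $\mathbb R^n$ of codimension at least $\delta n$ satisfies $\|w\|_1\ge c\sqrt n|w|$ for all its vectors (Kashin's theorem; see [18, Chapter 6]).

**(F4)** Let $\Pi$ be a uniform rank-$m$ orthogonal projection of $\mathbb R^n$. If $\mathbb P(\Pi\in\mathcal G)\ge1/2$, then $\mathbb P(\mathrm{dist}_F(\Pi,\mathcal G)\ge t)\le2e^{-cnt^2}$. This follows from the Gromov–Milman inequality on $SO(n)$ [19].

#### 2.2.1 The width of the transition

Let $d=n-m$ and $\mathcal M=\mathbb R^{n\times d}$. Realize $\ker A$ as the range of a standard Gaussian $G\in\mathcal M$, and set
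$$X_k=\max_{|u|=1}f_k(Gu).\qquad\text{Then}\quad K\ge k\iff X_k<0.\tag{3}$$
Take $p=d$ and let $\Gamma$ act by $G\mapsto UGO^T$. This action leaves $X_k$ invariant.

The next proof combines Lemma 1 with the iterated noncommutative Khintchine inequality of Haagerup and Pisier [14] and the Maurey–Pisier rotation.

**Lemma 2.** *Let $V,V'$ be finite-dimensional orthogonal representations, with $V\otimes\mathcal M^{\otimes j}$ spread for $0\le j\le\ell$. Let $M:\mathcal M\to\mathrm{Hom}(V,V')$ be equivariant, with entries in the $\ell$-th Hermite chaos. Then*
$$\mathbb E\|M(G)\|_{S_4}^4\le25^\ell D^{-1}\big(\mathbb E\|M(G)\|_F^2\big)^2.$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ follows from Lemma 1.

For $\ell\ge1$, let $M_a$ be the partial derivatives of $M$. Arrange them in a block row $M_{\rm row}:V\otimes\mathcal M\to V'$ and a block column $M_{\rm col}:V\to V'\otimes\mathcal M$. Both are equivariant, lie in chaos $\ell-1$, and have mean squared Hilbert–Schmidt norm $\ell\,\mathbb E\|M\|_F^2$.

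Let $G'$ be an independent copy of $G$, and put $G_\theta=G\cos\theta+G'\sin\theta$. Differentiating $\mathbb E[M(G_\theta)\mid G]=\cos^\ell\theta\,M(G)$ gives
$$\mathbb E\Big[\sum_a(\dot G_\theta)_aM_a(G_\theta)\,\Big|\,G\Big]=-\ell\cos^{\ell-1}\theta\,\sin\theta\;M(G).$$
When $\sin^2\theta=1/\ell$, the square of the scalar factor is at least $\ell/e$. The pair $(G_\theta,\dot G_\theta)$ has the law of $(G,G')$, so Jensen's inequality gives
$$\mathbb E\|M\|_{S_4}^4\le(e/\ell)^2\,\mathbb E\Big\|\sum_aG'_aM_a(G)\Big\|_{S_4}^4.$$
By Wick's formula, the average over $G'$ of this last fourth power is
$$\|M_{\rm row}\|_{S_4}^4+\|M_{\rm col}\|_{S_4}^4+\sum_{a,b}\mathrm{tr}\big[(M_aM_b^T)^2\big].$$
The sum is at most $\sum_{a,b}\|M_aM_b^T\|_F^2=\|M_{\rm col}\|_{S_4}^4$. The induction hypothesis and $3e^2<25$ finish the proof. ∎

**Lemma 3.** *If $D\ge2$, then $\mathrm{Var}\,X_k\le Cn/\log D$.*

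*Proof.* The function $F=X_k/\sqrt n$ is 1-Lipschitz in the operator norm, so $\nabla F$ has nuclear norm at most 1. In particular $\sum_\ell\ell\,\mathbb EF_\ell^2\le1$, and we may assume that $D$ is large.

The labels of $\mathbb R^d\otimes\mathcal M^{\otimes j}$ have odd size at most $2j+1$. Lemma 2 therefore applies to $\nabla F_\ell$, viewed as a map $\mathbb R^d\to\mathbb R^n$, whenever $2\ell\le D$. It gives
$$\ell\,\mathbb EF_\ell^2=\mathbb E\langle\nabla F,\nabla F_\ell\rangle\le\mathbb E\|\nabla F_\ell\|_{S_4}\le(25^{\ell-1}/D)^{1/4}(\ell\,\mathbb EF_\ell^2)^{1/2}.$$
Thus $\mathbb EF_\ell^2\le5^{\ell-1}D^{-1/2}$ for $1\le \ell\le D/2$. Splitting into low and high degrees as in [11], we get $\mathrm{Var}\,F\le5^LD^{-1/2}+1/L$. Take $L=\lfloor\frac14\log_5D\rfloor$. ∎

To pass from $X_k$ to $K$, we need the means $x_k=\mathbb EX_k$ to cross zero at a definite rate.

**Lemma 4.** *There are $c_1=c_1(\delta)>0$ and an integer $k_0\in[c_1n,(1-c_1)n]$ such that*
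$$x_k\le-c(k_0-k)\quad(k\le k_0),\qquad x_k\ge c(k-k_0-1)\quad(k>k_0).\tag{4}$$
*Moreover, $|\kappa-k_0|\le\mathbb E|K-k_0|\le C\sqrt{n/\log n}$.*

*Proof.* By (F2) and (F3), $\mu:=\mathbb E\min_{|u|=1}\|Gu\|_1\ge cn$. Cauchy–Schwarz and $\mathbb E\|G\|\le2\sqrt n$ give
$$\mu-4\sqrt{(n-k)n}\le x_k\le-\mu+4\sqrt{kn}.$$
The sequence $x_k$ is nondecreasing, so the last index $k_0$ with $x_{k_0}<0$ lies in the stated range.

Let $w=Gu$ attain $X_k$. Adding an index $j>k$ to the support raises the maximum by at least $2|w_j|$, and $2\sum_{j>k}|w_j|=\|w\|_1-X_k$. The rows of $G$ are exchangeable, so
$$(n-k)(x_{k+1}-x_k)\ge\mu-x_k.$$
The increments are thus at least $\mu/2n$ as long as $x_k\le\mu/2$. This proves (4).

For integers $1\le s\le c_1n/2$, relations (3) and (4), Lemma 3 and Chebyshev's inequality give
$$\mathbb P(|K-k_0|>s)\le\frac{Cn}{s^2\log n}.$$
By monotonicity this extends to all $s\le n$, with a larger $C$. Summing the minimum of this bound and 1 over $s$ completes the proof. ∎

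#### 2.2.2 Near-optimizers occupy linearly many directions

We now take $p=m$ and let $\Gamma$ act by $A\mapsto OAU^T$. Let $T\subset S^{n-1}$ be nonempty, compact and invariant under all the matrices $U$. Put
$$\mathcal K=\mathrm{conv}\{ww^T:w\in T\},\qquad W=A^TA/n,\qquad Y_\lambda=\min_{\Sigma\in\mathcal K}\Big\{\langle W,\Sigma\rangle+\frac\lambda2\|\Sigma\|_F^2\Big\}.$$
Thus $Y_0=\min_{w\in T}|Aw|^2/n$. The penalty is small only if $\Sigma$ has effective rank much larger than $\lambda$. The following key estimate says that this requirement is cheap even when $\lambda$ is a small multiple of $n$.

**Proposition 1.** *Suppose that $k$, $n-k$ and $m$ are even and at least $\delta n$. For $0<\lambda\le\delta n$,*
$$\mathbb E(Y_\lambda-Y_0)\le C(\lambda/n)^{1/9}.$$

The idea is to carry the top eigenspace of the minimizer along paths of matrices, by a discrete version of Kato's adiabatic transport [15]. If that eigenspace had small dimension, the result would hardly depend on the path. Transport would then define an equivariant operator with a large singular value of small multiplicity, which Lemma 1 forbids.

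*Proof.* **Step 1: regularity.** Let $\Sigma_\lambda$ be the minimizer and put $\Lambda=\lambda\Sigma_\lambda$. Then $\Lambda$ is the point of $\lambda\mathcal K$ nearest to $-W$. It is positive semidefinite, has trace $\lambda$, and satisfies $\Lambda(OAU^T)=U\Lambda(A)U^T$. We claim that
$$\mathbb E\|\Lambda\|_F^2\le3\lambda,\qquad\|\partial_\Delta\Lambda\|_F\le\frac{2\|A\|}n\|\Delta\|_F,\qquad\mathbb E\|\nabla\Lambda\|_F^2\le2\lambda,\tag{5}$$
where $\partial_\Delta$ is the derivative in the direction $\Delta\in\mathbb R^{m\times n}$, which exists almost everywhere.

The group average of an element of $\mathcal K$ is diagonal, with trace 1 and entries at most $1/D$. Using it as a competitor gives $\mathbb EY_\lambda\le1+\lambda/2D\le3/2$, which proves the first bound. The second holds because projection onto a convex set is 1-Lipschitz.

For the third, let $A'$ have correlation $\rho$ with $A$. Projection onto a convex set satisfies $\|\Lambda-\Lambda'\|_F^2\le\langle W'-W,\Lambda-\Lambda'\rangle$. Also $\mathbb E[W'\mid A]=\rho^2W+(1-\rho^2)\frac mnI$. By exchangeability,
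$$\mathbb E\|\Lambda-\Lambda'\|_F^2\le2(1-\rho^2)\,\mathbb E\langle\tfrac mnI-W,\Lambda\rangle\le2(1-\rho^2)\lambda.$$
Now apply (2).

**Step 2: an approximate projection.** Let $\nu(\theta)$ be the expected number of eigenvalues of $\Lambda$ above $\theta$. Fix $\theta>0$ and integers $J,N\ge1$. Put
$$a=\lambda/\theta^2,\qquad R=2\lambda/\theta.$$
Then $\nu(\theta)\le3a$ by (5), and there are always at most $R$ eigenvalues above $\theta/2$.

Divide $(\theta,2\theta]$ into $J$ equal intervals. One of them contains at most $3a/J$ eigenvalues in expectation. Let $\phi$ be a nondecreasing $C^1$ function that equals 0 to the left of this interval and 1 to its right, with $\phi'\le2J/\theta$. The matrix $P=\phi(\Lambda)$ has rank at most $R$, and
$$0\preceq P\preceq I,\qquad\nu(2\theta)\le\mathbb E\,\mathrm{tr}P^2\le3a,\qquad\mathbb E\,\mathrm{tr}(P^2-P^4)\le3a/J.\tag{6}$$

Work in an eigenbasis of $\Lambda$, with eigenvalues $s_i$. The entry $(\partial_\Delta P)_{ij}$ equals $(\partial_\Delta\Lambda)_{ij}$ times the divided difference of $\phi$ at $s_i,s_j$. Hence
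$$\|\partial_\Delta P\|_F\le v(A)\|\Delta\|_F,\qquad v(A):=\frac{4J\|A\|}{\theta n},\qquad R^2\,\mathbb Ev^2\le\frac{CJ^2a^2}n.\tag{7}$$

If $\min(s_i,s_j)\le\theta/2$, the divided difference is at most $2/\theta$. There are at most $R^2$ other entries. As functions of $\Delta$, they form a linear map of rank at most $R^2$ and norm at most $v(A)$. Therefore
$$\mathbb E\|\nabla P\|_F^2\le\frac4{\theta^2}\mathbb E\|\nabla\Lambda\|_F^2+R^2\,\mathbb Ev^2\le8a+\frac{CJ^2a^2}n.\tag{8}$$

**Step 3: transport loses little mass.** Define the ordered product
$$H(A,B)=\prod_{j=0}^NP\Big(A\cos\frac{\pi j}{2N}+B\sin\frac{\pi j}{2N}\Big).$$
For independent standard Gaussian $A,B,A'$, let $Z=H(A,B)H(B,A')$. It has $2N+2$ factors. Each is evaluated at a standard Gaussian matrix, and consecutive arguments have correlation at least $\cos(\pi/2N)$.

Let $L$ be an initial segment of this product, $P$ its last factor, and $P'$ the next factor. Since $L^TL\preceq P^2$,
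$$\|L\|_F^2-\|LP'\|_F^2\le\mathrm{tr}\big[P^2(I-P'^2)\big].$$
The matrices $P$ and $P'$ have the same law, so the right side has expectation
$$\mathbb E\,\mathrm{tr}(P^2-P^4)+\tfrac12\mathbb E\|P^2-P'^2\|_F^2\le\frac{3a}J+2\,\mathbb E\|P-P'\|_F^2\le\frac{3a}J+\frac C{N^2}\mathbb E\|\nabla P\|_F^2.$$
The last step uses (2). Summing over the factors and using (6) and (8), we obtain
$$\mathbb E\|Z\|_F^2\ge\nu(2\theta)-C\Big(\frac{Na}J+\frac aN+\frac{J^2a^2}n\Big).\tag{9}$$

**Step 4: the transported mass is small.** Condition on $A$ and $A'$. The first and last factors of $Z$ are $P(A)$ and $P(A')$, so $B\mapsto Z$ takes values in a fixed space of dimension at most $R^2$. Its derivative has operator norm at most the sum of $v$ over the $2N+2$ arguments. The Poincaré inequality and (7) give
$$\mathbb E\|Z-\mathbb E_BZ\|_F^2\le R^2(2N+2)^2\,\mathbb Ev^2\le CN^2J^2a^2/n.\tag{10}$$

On the Gaussian space $L^2(\mathbb R^{m\times n};\mathbb R^n)$, define $(\mathcal Hh)(A)=\mathbb E_BH(A,B)h(B)$. This operator commutes with the representation $((U,O)h)(A)=Uh(O^TAU)$. The element $(-I_n,-I_m)$ acts as $-1$, so every label has odd size. All blocks have even size, so the representation is spread.

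By (6), $\|\mathcal H\|_F^2=\mathbb E\|H(A,B)\|_F^2\le3a$. The kernel of $\mathcal H^2$ is $\mathbb E_BZ$, so Lemma 1 gives
$$\mathbb E\|\mathbb E_BZ\|_F^2=\|\mathcal H^2\|_F^2\le\|\mathcal H\|_F^4/D\le Ca^2/n.\tag{11}$$

**Step 5: integration.** Combining (9), (10) and (11),
$$\nu(2\theta)\le Ca\Big(\frac NJ+\frac1N+\frac{N^2J^2a}n\Big).$$
If $a\le n$, the choice $N=\lceil(n/a)^{1/7}\rceil$, $J=N^2$ gives $\nu(2\theta)\le Ca(a/n)^{1/7}$. If $a>n$, this bound follows from (6). We also have $\nu(\theta)\le\lambda/\theta$. With $\theta_0=(\lambda/n)^{1/9}$,
$$\mathbb E\|\Lambda\|_F^2=\int_0^\infty2\theta\,\nu(\theta)\,d\theta\le2\lambda\theta_0+C\lambda(\lambda/n)^{1/7}\theta_0^{-2/7}\le C\lambda(\lambda/n)^{1/9}.$$
Finally, $\lambda\mapsto Y_\lambda$ is concave and Lipschitz, with supergradient $\frac12\|\Sigma_\lambda\|_F^2$. Hence
$$\mathbb E(Y_\lambda-Y_0)\le C\int_0^\lambda(s/n)^{1/9}\,\frac{ds}s\le C(\lambda/n)^{1/9}.\qquad∎$$

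#### 2.2.3 Amplifying the probability of failure

**Proposition 2.** *Let $k,n-k\ge\delta n$ and $0<\eta\le1$. Suppose that $\ker A$ meets*
$$T=\{w\in S^{n-1}:f_k(w)\ge\eta\sqrt n\}$$
*with probability at least $0.9$. Then, with probability at least $1-2e^{-c\eta^{22}n^2}$, every subspace of $\ker A$ of codimension at most $c\eta^{22}n-3$ in $\ker A$ contains a vector with $f_k>0$.*

*Proof.* First suppose that $k$, $n-k$ and $m$ are even. Put $\lambda=c'\eta^{18}n$, and let $\Pi$ be the projection onto the row space of $A$. Let $\mathcal G$ be the set of rank-$m$ projections $\Pi'$ for which some $\Sigma\in\mathcal K$ satisfies
$$\langle\Pi',\Sigma\rangle\le\eta^2/4,\qquad\|\Sigma\|_F\le\lambda^{-1/2}.$$

Each of the following events has probability at least $0.9$:

- $Y_0=0$, by hypothesis;
- $Y_\lambda-Y_0\le C(c')^{1/9}\eta^2$, by Proposition 1 and Markov's inequality;
- $\Pi\preceq CW$, by (F2).

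For small $c'$, on their intersection the matrix $\Sigma_\lambda$ shows that $\Pi\in\mathcal G$.

Put $t=\eta^2\sqrt\lambda/4$, so that $t^2=c'\eta^{22}n/16$. By (F4), outside an event of probability $2e^{-cnt^2}$, there is $\Pi'\in\mathcal G$ with $\|\Pi-\Pi'\|_F\le t$. Let $\Sigma$ correspond to $\Pi'$.

A subspace of codimension at most $t^2$ in $\ker A$ is the kernel of a projection $\Pi+Q$ with $\|Q\|_F\le t$. For every such $Q$,
$$\langle\Pi+Q,\Sigma\rangle\le\eta^2/4+2t\lambda^{-1/2}<\eta^2.$$
Since $\Sigma$ is an average of matrices $ww^T$, some $w\in T$ has $|(\Pi+Q)w|<\eta$. The vector $w-(\Pi+Q)w$ lies in the subspace, and $f_k$ is positive there by the Lipschitz bound.

In general, add an independent Gaussian column to each column block of odd size, and delete one row if $m$ is odd. Padding by zeros embeds $\ker A$ in the new kernel with codimension at most 3, and preserves the value of $f$. The hypotheses hold for the new matrix with $\eta/2$ and $\delta/2$, so the even case applies. ∎

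We can now assemble the main result.

**Theorem 2** (Sectional threshold, optimal upper bound). *For every $\delta\in(0,1/2)$ there are $c,C>0$ with the following property. Let $\delta n\le m\le(1-\delta)n$ and $Cn^{-1/22}\le\varepsilon\le1$.*

1. *With probability at least $1-e^{-c\varepsilon^{22}n^2}$, the following holds for every $S\subset[n]$ with $|S|\ge\kappa+\varepsilon n$ and every matrix $\hat A$ obtained by appending at most $c\varepsilon^{22}n$ rows to $A$: some $x$ supported on $S$ does not minimize $\|z\|_1$ subject to $\hat Az=\hat Ax$.*
2. *A fixed $S$ with $|S|\le\kappa-\varepsilon n$ is recoverable with probability at least $1-e^{-c\varepsilon^2n}$.*
3. *$\mathbb E|K-\kappa|\le C\sqrt{n/\log n}$.*
4. *For $n\ge n_0(\delta,\varepsilon)$, a fixed $S$ with $|S|\le m-\varepsilon n$ is recoverable with probability at least $e^{-C'n^2}$, where $C'=C'(\delta,\varepsilon)$.*

*Proof.* Part 3 follows from Lemma 4. That lemma also gives $|\kappa-k_0|\le\varepsilon n/2$. Part 2 then follows from (3), (4) and (F1), because $X_k$ is $\sqrt n$-Lipschitz.

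For part 1, let $k=k_0+\lfloor c_1\varepsilon n/2\rfloor$. Then $k\le\kappa+\varepsilon n$, both $k$ and $n-k$ are at least $c_1n/2$, and $x_k\ge c\varepsilon n$. By (F1) and (F2), with probability at least $0.9$ we have $X_k\ge c\varepsilon n/2$ and $\|G\|\le3\sqrt n$. Normalizing the optimal vector $Gu$ verifies the hypothesis of Proposition 2 with $\eta=c\varepsilon/6$, and with $\min(\delta,c_1/2)$ in place of $\delta$.

Apply that proposition to each of the at most $2^n$ supports of size $k$, and take a union bound. Since $\varepsilon^{22}n\ge C^{22}$, a large $C$ absorbs both the factor $2^{n+1}$ and the loss of 3 in the codimension. Every larger support contains one of size $k$, so part 1 follows from Section 2.1.

For part 4, take $S=[k]$ and write $A=[A_1\ B]$, where $A_1$ has $k$ columns. Constants may now depend on $\varepsilon$. Let $\mathbb Q$ be the law under which the entries of $A_1$ have standard deviation $M>1$ instead of 1.

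If $(v,z)\in\ker A$, then $z$ lies in $\{z:Bz\in\mathrm{range}\,A_1\}$. This is a uniform subspace of codimension $m-k\ge\varepsilon n$. By (F2) and (F3), with $\mathbb Q$-probability at least $1/2$, all such pairs satisfy
$$\|z\|_1\ge c\sqrt n|z|,\qquad cM\sqrt n|v|\le|A_1v|=|Bz|\le3\sqrt n|z|.$$
For a large constant $M$, this forces $\|v\|_1<\|z\|_1$ unless $(v,z)=0$. The event $E$ that $S$ is recoverable therefore has $\mathbb Q(E)\ge1/2$. The entropy inequality
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2\le M^2n^2+\log2$$
completes the proof. ∎

**Remark.** Part 2 shows that the range in part 1 is the largest possible, so it contains the range of Theorem 1. Parts 1 and 4 show that the probability of sectional recovery is $e^{-\Theta(n^2)}$ for $\kappa+\varepsilon n\le k\le m-\varepsilon n$. Parts 1 and 2 show that, with high probability, the largest recoverable subset of $[n]$ has size $\kappa+O(n^{21/22})$. To first order, the best support is no better than a typical one.

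## 3 Explicit values

At both ends of the range of $m/n$, sectional recovery reduces to a Gaussian spin glass. The reduction is in the spirit of Dembo, Montanari and Sen [20] and of the classical passage from the Hopfield model to the SK model. Constants in this section do not depend on $m/n$.

### 3.1 Methodology

We use Lindeberg's replacement method for maxima, as in [21].

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_N$ be independent centered random functions on a finite set $V$, with a common covariance. Let $\Xi$ be centered Gaussian with that covariance. Suppose that $\mathbb Ee^{|\zeta_i(v)|/C_0}\le2$ and $\log|V|\le C_0p$, where $C_0$ is fixed and $p/N\to0$. Then*
$$\mathbb E\max_VN^{-1/2}\sum_i\zeta_i=\mathbb E\max_V\Xi+o(\sqrt p).$$

*Proof.* Fix $b>0$ and put $s=b\sqrt{p/N}$. In $\mathbb E\log\sum_v\exp(s\sum_i\zeta_i(v))$, replace the summands one at a time by independent copies of $\Xi$.

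A summand $\zeta$ contributes $g(s)=\log\langle e^{s\zeta}\rangle$, where $\langle\cdot\rangle$ is a probability measure on $V$ independent of $\zeta$. The means of $g'(0)$ and $g''(0)$ are unchanged by the replacement. On $[0,s]$,
$$|g'''|\le8\langle|\zeta|^3e^{s|\zeta|}\rangle\langle e^{s|\zeta|}\rangle,$$
which has bounded mean for small $s$ by Cauchy–Schwarz and Jensen. The total change is therefore $O(Ns^3)$.

Dividing by $s\sqrt N$, the expected maxima differ by at most $Cb^2p/\sqrt N+2C_0\sqrt p/b$. Let $p/N\to0$ and then $b\to\infty$. ∎

We also use two forms of Gordon's inequality [22]. Let $B$ be a standard Gaussian matrix with $r$ rows, and let $\mathcal Z$ be a compact set of vectors of length $\rho$. Write $\omega(\mathcal Z)=\mathbb E\max_{z\in\mathcal Z}\langle h,z\rangle$, with $h$ standard Gaussian. Then
$$\mathbb E\min_{|y|=1}\max_{z\in\mathcal Z}\langle y,Bz\rangle\ge\omega(\mathcal Z)-\rho\sqrt r,\qquad\mathbb E\min_{z\in\mathcal Z}|Bz|\ge\rho\sqrt{r-1}-\omega(\mathcal Z).\tag{12}$$

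Finally, we use the zero-temperature Crisanti–Sommers formula ([23, (1.2.3)]; see also [12]). Let $\chi(q)=\sum_{j\ge2}c_jq^j$ be a polynomial with $c_j\ge0$. If $\Xi$ is centered Gaussian on $S^{d-1}$ with covariance $\chi(\langle u,u'\rangle)$, then
$$\lim_{d\to\infty}\frac{\mathbb E\max\Xi}{\sqrt d}=\min_\varphi\frac12\int_0^1\Big(\chi''\varphi+\frac1\varphi\Big)dq.\tag{13}$$
The minimum is over continuous, nonnegative, nonincreasing, concave functions on $[0,1]$.

### 3.2 Results

Put $\gamma=\frac12\int_0^1(1-q^2)^{-1/4}dq\approx0.5991$.

**Theorem 3** (Sectional threshold, both ends). *Consider any sequence of triples $(k,m,n)$, and let $\sigma$ be real.*

1. *Suppose that $k\to\infty$, $m/n\to0$ and $\sqrt{m/k}-\sqrt{2\log(n/m)}\to\sigma$. Then $\mathbb P(K\ge k)$ tends to 1 if $\sigma>\xi_{SK}$, and to 0 if $\sigma<\xi_{SK}$.*
2. *Suppose that $d=n-m\to\infty$, $d/n\to0$ and $(n/2-k)/\sqrt{nd}\to\sigma$. Then $\mathbb P(K\ge k)$ tends to 1 if $\sigma>\gamma$, and to 0 if $\sigma<\gamma$.*

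*Proof of part 1.* Write $A=[A_1\ B]$ as before. Put $\tau=\sqrt{2\log(n/m)}$ and $\|y\|_*=\min\{\|z\|_1:Bz=y\}$. The set $[k]$ is recoverable if and only if $\|A_1v\|_*>\|v\|_1$ for all $v\ne0$. We first show that, with probability tending to 1,
$$(\tau-o(1))\|y\|_*\le|y|\le(\tau+o(1))\|y\|_*\qquad\text{for all }y\in\mathrm{range}\,A_1.\tag{14}$$

*The first inequality in (14).* Let $s=\lceil m\tau\rceil$. Let $\mathcal Z$ consist of the vectors with $s$ entries equal to $\pm1/s$ and all other entries zero. Then $\omega(\mathcal Z)$ is the expected average of the $s$ largest $|h_i|$.

For fixed $\epsilon>0$, the expected number of $|h_i|$ above $\tau-\epsilon$ is at least $c_\epsilon me^{\epsilon\tau}/\tau\gg s$. By Chernoff's bound, there are at least $s$ of them with probability at least $1-e^{-s}$. Hence $\omega(\mathcal Z)\ge\tau-o(1)$.

Now (12) with $\rho=s^{-1/2}$ and (F1) give $\min_{|y|=1}\|B^Ty\|_\infty\ge\tau-o(1)$ with probability tending to 1. The inequality follows by duality.

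*The second inequality in (14).* Condition on $A_1$. Split $B$ into its components $B_1$ along $\mathrm{range}\,A_1$ and $B_2$ orthogonal to it. They are independent standard Gaussian matrices with $k$ and $m-k$ rows. Put
$$t=\sqrt{2\log(n/k)},\qquad a=\tau^{-3/4},\qquad t'=t\sqrt{1+a^2}.$$
Since $t^2-\tau^2=O(\log\tau)$, we have $t'=\tau+o(1)$. It suffices to show that $\ker B_2$ misses
$$\mathcal C=\{z:|z|=1,\ |B_1z|\ge t'\|z\|_1\}.$$

Let $\tilde B$ be $B_1$ with an independent Gaussian row $h$ appended, and put $\Theta=\max_{|z|=1}(|\tilde Bz|-t\|z\|_1)$. The Sudakov–Fernique inequality and $\mathbb E(|h_1|-t)_+^2\le e^{-t^2/2}=k/n$ give $\mathbb E\Theta\le\sqrt{k+1}+\sqrt k$. By (F1), $\mathbb E\Theta_+\le4\sqrt k$. For $z\in\mathcal C$,
$$a\langle h,z\rangle\le a\langle h,z\rangle+|B_1z|-t'\|z\|_1\le\sqrt{1+a^2}\,\Theta.$$
With the convention $\omega(\emptyset)=0$, it follows that $\mathbb E\,\omega(\mathcal C)\le8\tau^{3/4}\sqrt k=o(\sqrt m)$. Markov's inequality, the second bound in (12) and (F1) show that $\ker B_2$ misses $\mathcal C$ with probability tending to 1. This proves (14).

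*Reduction to the SK model.* Apply Lemma 5 with $V=\{\pm k^{-1/2}\}^k$, $N=m$, $p=k$ and $\zeta_i(b)=1-(A_1b)_i^2$. The covariance is $2\langle b,b'\rangle^2$, so $\mathbb E\max\Xi=(2\xi_{SK}+o(1))\sqrt k$. Thus
$$\mathbb E\min_{b\in V}|A_1b|^2=m-(2\xi_{SK}+o(1))\sqrt{mk}.$$
Since $\min_V|A_1b|$ has variance at most 1,
$$\min_{b\in V}|A_1b|=\sqrt k\,\big(\tau+\sigma-\xi_{SK}+o_{\mathbb P}(1)\big).\tag{15}$$
If $\sigma<\xi_{SK}$, then by (14) the minimizer has $\|A_1b\|_*<\sqrt k=\|b\|_1$, and recovery fails.

Now let $\sigma>\xi_{SK}$. For a unit vector $v$, choose $b\in V$ with the same signs and put $r=|v-b|$. Then $\|v\|_1=\sqrt k(1-r^2/2)$. By (F2), with high probability $\|A_1^TA_1-mI\|\le C\sqrt{mk}$, which implies $|A_1v|\ge|A_1b|-C\sqrt k\,r$. By (15), uniformly in $v$,
$$\frac{|A_1v|-t'\|v\|_1}{\sqrt k}\ge\sigma-\xi_{SK}-o_{\mathbb P}(1)+\frac{t'r^2}2-Cr\ge\sigma-\xi_{SK}-o_{\mathbb P}(1)-\frac{C^2}{2t'}.$$
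The right side is positive with probability tending to 1. Hence $\|A_1v\|_*\ge|A_1v|/t'>\|v\|_1$. ∎

*Proof of part 2.* In (3), let $g_i$ be the rows of $G$. Put $\zeta_i(u)=\pm(|\langle g_i,u\rangle|-\sqrt{2/\pi})$, with the plus sign exactly when $i\le k$, and let $\Psi=n^{-1/2}\sum_i\zeta_i$. Then
$$X_k=(2k-n)\sqrt{2/\pi}+\sqrt n\max_{|u|=1}\Psi(u).$$
Each $\zeta_i$ has covariance $\chi(\langle u,u'\rangle)$, where
$$\chi(q)=\tfrac2\pi\big(q\arcsin q+\sqrt{1-q^2}-1\big),\qquad\chi''(q)=\tfrac2\pi(1-q^2)^{-1/2}.$$

Let $\Xi$ be the Gaussian process with this covariance. Both $\Psi$ and $\Xi$ have increments of sub-Gaussian norm at most $C|u-u'|$. By Dudley's bound, restricting either process to a $\rho$-net changes its expected maximum by at most $C\rho\sqrt{d\log(3/\rho)}$. Apply Lemma 5 on a net of size at most $(3/\rho)^d$, and then let $\rho\to0$. This gives $\mathbb E\max\Psi=\mathbb E\max\Xi+o(\sqrt d)$.

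The Taylor coefficients of $\chi$ are nonnegative, and $\chi'(1)=1$. Let $\chi_j$ be its Taylor polynomials. By Sudakov–Fernique, replacing $\chi$ by $\chi_j$ changes $\mathbb E\max\Xi/\sqrt d$ by at most $(\chi'(1)-\chi_j'(1))^{1/2}$, which tends to 0.

The value (13) for $\chi_j$ is at least $\int_0^1(\chi_j'')^{1/2}$, by the arithmetic–geometric mean inequality. It is at most $\int_0^1(\chi'')^{1/2}$, because $\varphi=(\chi'')^{-1/2}$ is admissible. Monotone convergence now gives
$$\frac{\mathbb E\max\Xi}{\sqrt d}\to\int_0^1\sqrt{\chi''}\,dq=2\gamma\sqrt{2/\pi}.$$
Since $\mathrm{Var}\,X_k\le n$, we obtain $X_k/\sqrt{nd}\to2\sqrt{2/\pi}\,(\gamma-\sigma)$ in probability. Conclude by (3). ∎

Theorem 3 holds along arbitrary sequences. By Theorem 2(3) and a diagonal argument, it therefore describes every limit point $\beta$ of $\kappa/n$ along $m/n\to\alpha$, as $\alpha$ tends to 0 or 1.

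The table compares the outcome with the expansions of Theorem 1 and of the lower bound of [2]. The latter curve can be written $\alpha=\min_{t\ge0}\{\beta\,\mathbb E(|g|+t)^2+(1-\beta)\mathbb E(|g|-t)_+^2\}$, with $g$ standard normal.

| | Limit of $\sqrt{\alpha/\beta}-\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$ | $\beta$ as $\alpha\to1$ |
|---|---|---|
| Lower bound [2] | $\sqrt{2/\pi}\approx0.7979$ | $\approx\frac12-0.6267\sqrt{1-\alpha}$ |
| **True threshold (Theorem 3)** | $\xi_{SK}\approx0.7632$ | $\approx\frac12-0.5991\sqrt{1-\alpha}$ |
| Upper bound (Theorem 1) | $0$ | $\approx0.511$ |

## 4 Discussion

Theorem 2 rests on the invariance of sectional recovery under sign changes, which the weak problem lacks. This invariance makes the low Hermite components of $X_k$ negligible, and that narrows the window. It also forces the violating null vectors to occupy linearly many directions. The speed $n^2$, the uniformity over supports and the resistance to added rows all follow from that fact.

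Several questions remain. We have not optimized the exponent 22 or identified the rate function at speed $n^2$. The estimate $\sqrt{n/\log n}$ is only an upper bound on the window, and the true width may be a smaller power of $n$. At intermediate $\alpha$, Theorem 2 is centered at the exact threshold but does not evaluate it. Finally, the proofs use Gaussian entries throughout.
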